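# A Subtraction-Free Proof of Submodularity for Influence Maximization on Specific Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lee and Chung choose seeds for a given set of target users by greedily maximizing a path-based estimate of influence spread. The greedy guarantee rests on their theorem that this estimate is submodular. We give a short algebraic proof of that theorem. Rewritten for the probability that a target is *not* influenced, their recursion only adds and multiplies nonnegative constants and indicators of non-seeds, and submodularity can be read off monomial by monomial. The proof holds for all graphs, edge probabilities and target sets, and for any stored paths chosen independently of the seed set. We give probability one to the first node of every stored path of a seed. This convention settles a case that their leaf-based pseudocode overlooks, and we show that the pseudocode, read literally in that case, can violate submodularity. For completeness, we also prove the NP-hardness of the exact query and the submodularity of its objective.

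**Index Terms**—Influence maximization, independent cascade model, submodularity, coverage functions

## 1 Introduction

A viral marketing campaign often concerns only some members of a social network. Lee and Chung [1] model such a campaign as an influence maximization (IMAX) query, which names a target set $T$ and asks for $k$ seeds that influence as many targets as possible in expectation. They show that the query is NP-hard and that its objective $\sigma_T$ is submodular. Both facts parallel the results of Kempe et al. [2] for $T=V$.

The exact objective is expensive to evaluate, so their method optimizes a substitute $\sigma_T^*$. A few independent maximum influence paths (IMIPs) are stored for each pair of users. The paths from the seeds to a target are merged into a tree, on which a product recursion is evaluated. The central new theorem of [1], its Theorem 3, says that $\sigma_T^*$ is submodular. It is what justifies running the greedy algorithm on $\sigma_T^*$.

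This theorem looks harder than it is, because the tree changes with the seed set and one seed acts at several places in it. In [1], the theorem is prepared by an update lemma that follows a change of probability along an inserted path. That lemma involves a quotient and excludes a zero denominator. We show that no change needs to be followed at all: one can fix the tree and look at the signs of the coefficients of a polynomial.

*Contributions.* Theorems 1–3 below are numbered as in [1], and no lemma of [1] is used.

- We prove Theorem 3 by one induction and one formula for the marginal gain. The proof uses no update rule, division or probabilistic argument, and it applies to any stored paths that do not depend on the seed set. The objective is that of Definition 4.2, in which the first node of each stored path of a seed has probability one.
- We explain why this convention must be stated. Two nearby readings of the construction in [1], including the literal leaf test, give functions that are not submodular.
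- We obtain Theorem 2 from a recursion of the same form, and we include the standard reduction for Theorem 1. The simplification that we claim concerns Theorem 3. For the other two theorems, the arguments of [2] are already about as short as ours.

Section 2 discusses earlier proofs, and Section 3 states the query problem. Section 4 contains the submodularity proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Related Works

Kempe et al. [2] prove submodularity under the independent cascade (IC) model by drawing all edge outcomes in advance, identifying influence with reachability, and averaging. Chen et al. [3] introduce an estimate based on trees of maximum influence paths, with the product recursion that [1] also uses. They note that their estimate is submodular.

These works suggest the shortest earlier route to Theorem 3 that we know. After passing to a fixed tree, one proves by independence that the recursion computes an IC probability on that tree. One then runs the reachability argument of [2] and transfers the result from tree nodes to users. Our proof keeps the fixed tree and replaces all the remaining steps by an inspection of signs. The proofs of [1] are in an online supplement that we have not seen, so our comparison with [1] refers to its main text.

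Another line of work treats general threshold models. Mossel and Roch [4] show that local submodularity implies global submodularity. Chen et al. [5], Ressel [6] and Chen [7] establish higher-order versions. These theorems are much more general than we need, and we use none of them.

The ingredients of our proof are known. Lemma 1 is the standard fact that weighted coverage functions are submodular, written in polynomial form. Its coefficients correspond to the probabilities of the reverse reachable sets of Borgs et al. [8], and the same expansion appears with signed coefficients in [7]. The closest idea is in Remark 2 of Ressel [6], who observes that nonnegative coefficients make the fully monotone case of his composition theorem immediate. Recursion (4) also has the familiar form of a generating function of a branching process [9]. Our contribution is to apply these observations directly to the IMIP recursion.

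## 3 Problem Definition

Let $G=(V,E)$ be a finite directed graph with a probability $p(u,v)\in[0,1]$ on each edge. A function $f:2^V\to\mathbb R$ is *monotone* if every marginal gain $f(S\cup\{u\})-f(S)$ is nonnegative. A monotone function is *submodular* if, for every $u$, this gain does not increase when $S$ is enlarged. Both properties are preserved by sums.

*Influence diffusion model.* In the IC model, the members of a seed set $S$ are influenced at time 0. A node $u$ first influenced at time $t$ makes one attempt on each out-neighbor $v$ that is still uninfluenced. The attempt succeeds with probability $p(u,v)$, independently of all others, and a success influences $v$ at time $t+1$. For $T\subseteq V$, let $\sigma_T(S)$ be the expected number of nodes of $T$ that are eventually influenced, seeds included.

**Definition 3.1 (IMAX query [1]).** *Given $G$, $T$ and $1\le k\le |V|$, find a set $S$ of $k$ nodes with the largest value of $\sigma_T(S)$.*

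**Theorem 1.** *Answering IMAX queries is NP-hard.*

*Proof.* We specialize the covering reduction of [2] to Vertex Cover, which is NP-complete [10]. Given an undirected graph $(U,F)$ and $1\le k\le|U|$, put $V=U\cup F$ and $T=F$. Add an edge $(u,e)$ of probability 1 whenever $u$ is an endpoint of $e$. Then $\sigma_T(S)$ counts the $e\in F$ that lie in $S$ or have an endpoint in $S$, so it is easy to compute. Replacing a seed $e\in F$ by one of its endpoints never lowers this count. Hence the optimum is $|F|$ exactly when there is a vertex cover of size at most $k$. □

**Theorem 2.** *For all $G$, $p$ and $T$, the function $\sigma_T$ is monotone and submodular.*

*Proof.* See Section 4.2. □

The greedy algorithm starts from $\emptyset$ and, $k$ times, adds a new node of largest marginal gain. If $f$ is monotone and submodular and $f(\emptyset)=0$, its output has value at least $(1-1/e)\max_{|S|=k}f(S)$ [11].

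## 4 Algorithms

### 4.1 The IMIP Model Without Subtraction

The notation of this section is collected in Table 1.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\pi^h(s,v)$ | stored paths from $s$ to $v$ |
| $T_v(S)$ | influence tree of $v$ for the seed set $S$ |
| $IN(i)$ | immediate predecessors of a tree node $i$ |
| $w_j$ | weight of the edge leaving a tree node $j$ |
| $y_s$ | 1 if $s\notin S$, and 0 if $s\in S$ |

**Definition 4.1 (Stored paths [1]).** *Fix $h\ge1$. For $s\ne v$, the set $\pi^h(s,v)$ consists of up to $h$ paths from $s$ to $v$, chosen in turn. Each has the largest product of edge probabilities among the unchosen paths that share no interior node with an earlier choice. Ties are broken in advance. We also put $\pi^h(v,v)=\{\langle v\rangle\}$, so that a target that is a seed counts as influenced.*

*Influence tree.* The tree $T_v(S)$ merges the stored paths from the seeds to $v$ along their common final segments. Formally, its nodes are the root $\langle v\rangle$ and all suffixes of paths in $\bigcup_{s\in S}\pi^h(s,v)$. A non-root node $j=\langle u,u',\dots,v\rangle$ is a *copy* of the user $u$. It has one outgoing edge, which leads to $\langle u',\dots,v\rangle$ and has weight $w_j=p(u,u')$.

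A tree node is a *source* if it belongs to $\pi^h(s,v)$ for some $s\in S$. Thus the sources are the places where the stored paths of the seeds begin.

*Computing the influence probability.* Values are assigned from the leaves to the root by

$$
a_i=\begin{cases}
1 & \text{if } i \text{ is a source},\\[2pt]
1-\displaystyle\prod_{j\in IN(i)}(1-w_ja_j) & \text{otherwise},
\end{cases}
\tag{1}
$$

where an empty product equals 1.

**Definition 4.2 (IMIP objective).** *Let $p_v(S)$ be the value of the root of $T_v(S)$ under (1), and let $\sigma_T^*(S)=\sum_{v\in T}p_v(S)$.*

Algorithm 2 of [1] evaluates a non-seed $v$ reached by stored paths. It is (1) with the test "is a leaf" in place of "is a source". The two tests agree unless a stored path of one seed is a proper suffix of a stored path of another. In that case the leaf test would discard the first seed's path. Rule (1) retains it, as the model of [1] requires: each seed acts through its own IMIPs. Section 5 returns to this point.

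*Submodularity.* Call a function of $S$ *subtraction-free* if it is a polynomial in the indicators $y_s$, $s\in V$, whose coefficients are nonnegative and do not depend on $S$. Sums and products of such functions are again subtraction-free.

**Lemma 1.** *If $1-f$ is subtraction-free, then $f$ is monotone and submodular.*

*Proof.* A product of indicators whose set of indices is $R$ equals 1 if $R\cap S=\emptyset$, and 0 otherwise. Hence $1-f(S)=\sum_{R\cap S=\emptyset}c_R$ for some constants $c_R\ge0$, and

$$
f(S\cup\{u\})-f(S)=\sum_{R\,:\ u\in R,\ R\cap S=\emptyset}c_R. \tag{2}
$$

This sum is nonnegative, and it can only lose terms when $S$ is enlarged. □

**Theorem 3.** *For all $G$, $p$, $T$ and $h$, the function $\sigma_T^*$ of Definition 4.2 is monotone and submodular. The same holds if each $\pi^h(s,v)$ is replaced by any set of paths from $s$ to $v$ that does not depend on $S$.*

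*Proof.* Fix $v$. We may evaluate (1) on the fixed tree $T_v(V)$, with the sources still determined by $S$. Indeed, a node outside $T_v(S)$ has no source in its subtree, so it has value 0 and contributes the factor 1 to its successor.

For each node $i$ of this tree, put $q_i=1-a_i$ and

$$
z_i=\begin{cases}y_s & \text{if } i\in\pi^h(s,v) \text{ for a (necessarily unique) } s\in V,\\ 1&\text{otherwise.}\end{cases} \tag{3}
$$

Then $z_i=0$ exactly when $i$ is a source, and (1) becomes

$$
q_i=z_i\prod_{j\in IN(i)}\bigl((1-w_j)+w_jq_j\bigr). \tag{4}
$$

Both $1-w_j$ and $w_j$ are nonnegative constants. By induction from the leaves, every $q_i$ is therefore subtraction-free. At the root, $q_i=1-p_v(S)$. Apply Lemma 1 to $p_v$ and sum over $v\in T$. □

The second statement of the theorem covers the pruning of weak paths during preprocessing in [1]. The proof also covers the variant in which a tree is fixed in advance and *every* copy of a seed in it has value 1: take $z_i=y_s$ for every copy $i$ of $s$.

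### 4.2 The IC Model Without Subtraction

For the exact objective, the same induction runs over time.

*Proof of Theorem 2.* Each edge is attempted at most once. Following [2], we may therefore draw its outcome $\xi_{uv}\in\{0,1\}$ in advance, independently of the other edges and with $\Pr[\xi_{uv}=1]=p(u,v)$. Fix these outcomes. Let $x_v^t$ be 1 if $v$ is still uninfluenced at time $t$, and 0 otherwise. Then $x_v^0=y_v$ and

$$
x_v^{t+1}=x_v^t\prod_{u:\,(u,v)\in E}\bigl((1-\xi_{uv})+\xi_{uv}x_u^t\bigr). \tag{5}
$$

To check (5), note that both sides vanish if $x_v^t=0$. If $x_v^t=1$, then every in-neighbor $u$ influenced before time $t$ has $\xi_{uv}=0$. So $v$ is influenced at time $t+1$ exactly when some in-neighbor has $x_u^t=0$ and $\xi_{uv}=1$.

By induction on $t$, every $x_v^t$ is subtraction-free. The cascade ends by time $|V|$. The probability that $v$ is never influenced is thus the average of $x_v^{|V|}$ over the finitely many outcomes $\xi$, and it is subtraction-free as well. Apply Lemma 1 and sum over $v\in T$. □

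Both objectives vanish at $\emptyset$. By [11], the greedy algorithm with exact marginal gains therefore attains at least a $1-1/e$ fraction of the optimum of whichever objective it is run on.

## 5 Examples

In this section $T=\{v\}$.

*The polynomial.* Let $G$ be the path $a\to b\to c\to v$, with every edge probability equal to $1/2$. Recursion (4) gives

$$
1-p_v(S)=y_v\left(\tfrac12+\tfrac14y_c+\tfrac18y_cy_b+\tfrac18y_cy_by_a\right).
$$

The gain of $b$ is the sum of the terms containing $y_b$. It is $1/4$ at $S=\emptyset$, it is $1/8$ at $S=\{a\}$, and it is 0 at $S=\{a,c\}$.

*Giving value 1 only to leaves.* On the same graph, let $g(S)$ be the root value under the literal leaf test. Only the seed farthest from $v$ is a leaf, so

$$
g(\{c\})=\tfrac12,\qquad g(\{b,c\})=\tfrac14,\qquad g(\{a,c\})=g(\{a,b,c\})=\tfrac18 .
$$

The gain of $b$ rises from $-1/4$ at $\{c\}$ to 0 at $\{a,c\}$. Hence $g$ is neither monotone nor submodular, and Theorem 3 cannot hold under this reading.

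*Giving value 1 to all copies of seeds in $T_v(S)$.* This reading also fails, because a copy of one seed may appear only when another seed is chosen. Take $h=2$ and the graph in Table 2.

**TABLE 2. Edge probabilities**

| $s\to b$ | $s\to u$ | $u\to a$ | $u\to b$ | $u\to v$ | $b\to a$ | $b\to v$ | $a\to v$ |
|---|---|---|---|---|---|---|---|
| 0.02 | 0.01 | 1 | 0.9 | 0.4 | 0.9 | 0.5 | 0.6 |

The stored paths of $u$ are $\langle u,a,v\rangle$ and $\langle u,b,v\rangle$, with probabilities $0.6$ and $0.45$. Those of $s$ are $\langle s,b,a,v\rangle$ and $\langle s,u,v\rangle$, with probabilities $0.0108$ and $0.004$. Write $g'$ for the root value under this reading. Then

$$
g'(\emptyset)=0,\qquad g'(\{u\})=1-0.4\cdot0.55=0.78,\qquad g'(\{s\})<0.015 .
$$

When both are seeds, the copy $\langle u,v\rangle$ receives value 1, although it is not a stored path of $u$. Thus

$$
g'(\{s,u\})=1-0.4\cdot0.55\cdot0.6=0.868>g'(\{s\})+g'(\{u\}),
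$$

which violates submodularity. Definition 4.2 instead gives $p_v(\{s,u\})=1-0.4\cdot0.55\cdot0.996=0.78088$.

## 6 Conclusions

When the stored paths are fixed and each path of a seed starts with value one, the IMIP probability of missing a target is a polynomial with nonnegative coefficients in the indicators of non-seeds. Every marginal gain is then a sum of coefficients, and enlarging the seed set only removes terms from that sum. This proves the submodularity theorem of Lee and Chung without an update lemma, and a recursion of the same form handles the exact objective.

The same test may be useful for other path-based estimates. It applies whenever the probability of missing a target can be computed by additions and multiplications, from nonnegative constants and non-seed indicators, on a structure that does not depend on the seeds.
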